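\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\KL}{KL}
\newcommand{\KLinf}{\mathrm{KL}_{\inf}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\io}{\text{ i.o.}}

\title{Sharp Integral Tests for $\KLinf$ under a Growing Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ram and Ramdas proved a law of the iterated logarithm for the empirical $\KLinf$ of i.i.d.\ data, computed over a growing envelope $[-B_t,B_t]$, and proposed dependent data as a next step. We determine how far their upper bound can be sharpened. For envelopes with $B_t=o(\sqrt{t/\log\log t})$ and $B_{t+1}/B_t=1+O(1/t)$, we characterize the nondecreasing boundaries $g_t$ that eventually dominate $t$ times the empirical $\KLinf$ at the true mean, for every sequence of a given class that lies in the envelope. When $B_t=t^\beta$ with $0<\beta<1/2$, the criterion is the convergence of $\sum_t w(g_t)e^{-g_t}/t$. Here $w(x)=\sqrt x$ for i.i.d.\ data, $w(x)=\sqrt{x\log x}$ for independent data with a common mean, and $w(x)=x$ for data with a constant conditional mean. Only the first is the classical Kolmogorov--Erd\H{o}s test. The other two follow from a nonasymptotic time-uniform inequality, and an explicit example attains each of them.
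\end{abstract}

\section{Introduction}
Let $0<B_1\le B_2\le\cdots$ be a deterministic \emph{envelope}, and let $X_1,X_2,\dots$ be observations with mean $\mu$ and empirical law $\widehat P_t=\frac1t\sum_{i\le t}\delta_{X_i}$. Following \citet{RR26}, put
\[
\KLinf^{(t)}(\nu,m):=\inf\Big\{\KL(\nu\|Q):Q\in\mathcal P([-B_t,B_t]),\ \int x\,dQ(x)\ge m\Big\},
\]
and write $L_t:=t\,\KLinf^{(t)}(\widehat P_t,\mu)$. They show that $\limsup_t L_t/\log\log t=1$ almost surely when the data are i.i.d.\ with finite positive variance, the envelope eventually contains the data, and $B_t=o(\sqrt{t/\log\log t})$.

Sequential tests and bandit algorithms compare statistics such as $L_t$ with a threshold, so it is natural to ask for the smallest thresholds that are eventually never crossed. Call a nondecreasing sequence $g_t\ge3$ a \emph{boundary}. In the i.i.d.\ setting above, we show that $L_t\ge g_t$ happens only finitely often exactly when $\sum_t\sqrt{g_t}\,e^{-g_t}/t<\infty$ (Proposition~\ref{prop:iid}). This is the Kolmogorov--Erd\H{o}s test. When the envelope is constant, the same condition suffices for all data with conditional mean $\mu$.

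Our main result is that a growing envelope can break this agreement. We consider two classes of sequences, each with $|X_t|\le B_t$ almost surely and $|\mu|<B_1$. The class $\cI$ consists of the independent sequences with $\Ebb X_t=\mu$ for all $t$. The larger \emph{martingale} class $\cM$ consists of those with $\Ebb[X_t\mid\cF_{t-1}]=\mu$, where $\cF_t=\sigma(X_1,\dots,X_t)$. Define the decreasing functions
\[
\phi_0(x):=\sqrt x\,e^{-x},\qquad \phi_\cI(x):=\sqrt{x\log x}\,e^{-x},\qquad \phi_\cM(x):=x\,e^{-x}\qquad(x\ge3).
\]

\begin{theorem}\label{thm:main}
Suppose that $B_t=o(\sqrt{t/\log\log t})$ and $B_{t+1}/B_t=1+O(1/t)$. Let $\cC\in\{\cI,\cM\}$, let $g$ be a boundary, and consider the series
\[
\boxed{\ \sum_{t\ge1}\frac{\phi_0(g_t)}{t}+\sum_{t\ge1}\phi_\cC(g_t)\log\frac{B_{t+1}}{B_t}.\ }
\]
If it converges, then $\Pbb(L_t\ge g_t\io)=0$ for every sequence in $\cC$. If it diverges, then $\Pbb(L_t\ge g_t\io)=1$ for some sequence in $\cC$.
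\end{theorem}

For $B_t=t^\beta$ with $0<\beta<1/2$, we obtain the following critical boundaries, where $\log_{(j)}$ is the $j$-fold iterated logarithm.
\begin{center}
\begin{tabular}{lll}
\toprule
Data & Test & Critical boundary\\
\midrule
i.i.d. & $\sum_t\sqrt{g_t}\,e^{-g_t}/t$ & $\log_{(2)}t+\frac32\log_{(3)}t+\log_{(4)}t$\\[2pt]
independent & $\sum_t\sqrt{g_t\log g_t}\,e^{-g_t}/t$ & $\log_{(2)}t+\frac32\log_{(3)}t+\frac32\log_{(4)}t$\\[2pt]
martingale & $\sum_t g_t\,e^{-g_t}/t$ & $\log_{(2)}t+2\log_{(3)}t+\log_{(4)}t$\\
\bottomrule
\end{tabular}
\end{center}
Some sequence of each class crosses its critical boundary infinitely often, and none does once the last coefficient is increased.

The reason is visible in the dual problem. There $L_t$ is a log-likelihood ratio maximized over a parameter $0\le\lambda\le1/(B_t-\mu)$. Each fixed $\lambda$ reaches level $x$ with probability at most $e^{-x}$. The prefactor counts how many values of $\lambda$ in a dyadic interval the data can tell apart before reaching that level. Ordinarily this number is of order $\sqrt x$. However, an observation at the edge of the envelope is very informative about values of $\lambda$ near the endpoint, and a growing envelope moves that endpoint through every scale. Independent data can gain a factor $\sqrt{\log x}$ from this. Martingale data can run a binary search and gain a factor $\sqrt x$.

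\paragraph{Related Work.}
The classical test is due to Kolmogorov, Petrowsky, \citet{Erdos42} and \citet{Feller43,Feller46}. Martingale versions, under restrictions on the increments, are given by \citet{JJS75} and \citet{SMT19}; see \citet{Bal26} for a recent account of the coefficient $3/2$ through mixtures. It has long been known that large increments change the behaviour of \emph{sums} \citep{MZ37,Feller43}. For $L_t$, our results show that the worst-case factor $e^{-g_t}$ is unaffected, and that the prefactor separates independent from martingale data.

For a fixed support, \citet{OJ24} derive time-uniform concentration from portfolio regret, including bounds of iterated-logarithm order. \citet{AR26} obtain such regret bounds against all admissible bets, with sharp leading constant, and \citet{Orabona26} gives a related regret bound for general priors. At a fixed sample size, \citet{Ming26} remove the regret term altogether for independent data. The constant-envelope case of our upper bound is close to the first two of these works, and our martingale upper bound is a standard peeling argument \citep{DR67,GC11}. The new parts are the upper bound for independent data and the two examples. That upper bound is a martingale analogue of the upcrossing method of \citet{Davies77}. The martingale example uses noisy bisection \citep{Horstein63,BZ74} and a change of measure over disjoint events, an idea that goes back at least to \citet{Farrell64}.

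Section~\ref{sec:upper} proves the nonasymptotic upper bound. Sections~\ref{sec:ind} and~\ref{sec:mart} construct the examples. Section~\ref{sec:classical} treats cases in which the classical test survives and completes the proof of Theorem~\ref{thm:main}. Appendix~\ref{app:proofs} contains the proofs omitted from the main text, and Appendix~\ref{app:apps} works out particular envelopes.

\section{An Upper Bound for the Empirical $\KLinf$}\label{sec:upper}
Put $b_t:=B_t-\mu>0$ and $Y_t:=\mu-X_t\ge-b_t$. In this section $C$ denotes absolute constants, and a boundary may take the value $\infty$, where each $\phi$ vanishes.

\begin{theorem}\label{thm:upper}
Let $\cC\in\{\cI,\cM\}$. For every envelope, every sequence in $\cC$ and every boundary $g$,
\[
\boxed{\ \Pbb(\exists t\ge1:L_t\ge g_t)\le C\Big[\phi_\cC(g_1)+\sum_{t\ge1}\frac{\phi_0(g_t)}t+\sum_{t\ge1}\phi_\cC(g_t)\log\frac{b_{t+1}}{b_t}\Big].\ }
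\]
If every ratio $b_t/b_1$ is a power of two, and in particular if the envelope is constant, then $\phi_\cC$ may be replaced by $\phi_0$.
\end{theorem}

We use the dual formula of \citet{HT10}. Let $W_t(\lambda):=\prod_{i\le t}(1+\lambda Y_i)$ and $S_t(\lambda):=\log W_t(\lambda)$. If $X_1,\dots,X_t\in[-B_t,B_t]$ and $|\mu|<B_t$, then
\[
L_t=\max_{0\le\lambda\le1/b_t}S_t(\lambda).
\]
When $L_t>0$ the maximizer is unique, and we call it $\hl_t$. For fixed $\lambda$, the process $W_t(\lambda)$ is a nonnegative martingale with mean one for as long as $\lambda b_t\le1$. By Ville's inequality, it reaches $e^x$ during that period with probability at most $e^{-x}$. Since $S_t$ is concave and $S_t(0)=0$,
\begin{equation}\label{eq:concave}
S_t(v\lambda)\ge vS_t(\lambda)\qquad(0\le v\le1).
\end{equation}

We also need two deterministic lemmas. Write $\psi(u):=\min(u^2,|u|)$.

\begin{lemma}\label{lem:path}
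Let $y_1,\dots,y_t\ge-1$ and $S(\lambda):=\sum_i\log(1+\lambda y_i)$. Suppose that $\hl$ maximizes $S$ on $[0,1]$ and that $L:=S(\hl)\ge1$. Then $\hl\ge1/(4t)$, and
\[
S(\lambda)\ge L\Big(1-\frac{(\hl-\lambda)^2}{\hl^2(1-\lambda)}\Big)\qquad(0\le\lambda<\hl).
\]
\end{lemma}

\begin{lemma}\label{lem:grid}
Let $u\ge-1$, let $m\ge1$ be an integer, and put $q_j:=1+(1+j/m)u$. Then
\[
(\sqrt{1+u}-1)^2\ge\frac{\psi(u)}6
\qquad\text{and}\qquad
\sum_{1\le j\le m:\ q_j\ge0}\big(\sqrt{q_j}-\sqrt{q_{j-1}}\big)^2\le\frac{4(1+\log m)}m\,\psi(u).
\]
\end{lemma}

The three prefactors already appear on a single dyadic interval of $\lambda$.

\begin{proposition}\label{prop:block}
Let $\rho>0$ and $x\ge3$. Let $E(\rho,x)$ be the event that $L_t\ge x$ and $\rho<\hl_t\le2\rho$ for some $t$. Let $E^\circ(\rho,x)$ be the event that this happens for some $t$ with $2\rho b_t\le1$. Then
\begin{enumerate}
\item[(a)] $\Pbb(E^\circ(\rho,x))\le C\phi_0(x)$ for every sequence in $\cM$;
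\item[(b)] $\Pbb(E(\rho,x))\le C\phi_\cM(x)$ for every sequence in $\cM$;
\item[(c)] $\Pbb(E(\rho,x))\le C\phi_\cI(x)$ for every sequence in $\cI$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Rescale so that $2\rho=1$. At a time $t$ witnessing the event, all of $Y_1,\dots,Y_t$ are at least $-1$, and $\hl_t>1/2$ maximizes $S_t$ on $[0,1]$. Put $m:=\lceil4\sqrt x\rceil$ and $\lambda_j:=1-(j/m)^2$ for $0\le j\le m$. For $j=\lceil m(1-\hl_t)^{1/2}\rceil$ we have $0\le\hl_t-\lambda_j\le2j/m^2$. Lemma~\ref{lem:path} therefore gives $S_t(\lambda_j)\ge L_t(1-16/m^2)\ge x-1$. By Ville's inequality and a union bound, the probability is at most $(m+1)e^{1-x}$.

(b) Now put $m:=\lceil x\rceil$ and $\lambda_j:=\rho(1+j/m)$ for $0\le j\le m$. Round $\hl_t$ down to this grid and use \eqref{eq:concave}. This shows that on $E(\rho,x)$,
\begin{equation}\label{eq:gridevent}
W_t(\lambda_j)\ge e^{x-1}\quad\text{for some $j$ and $t$ with $\lambda_jb_t\le1$.}
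\end{equation}
The probability is again at most $(m+1)e^{1-x}$.

(c) We keep the grid of (b) and improve the union bound. It suffices to bound the probability of \eqref{eq:gridevent} up to a finite horizon $N$, uniformly in $N$. Let $T_j$ be the last $t\le N$ with $\lambda_jb_t\le1$, or $0$ if there is none. Then $T_0\ge\dots\ge T_m$. Put $r:=e^{(x-1)/2}$.

For $i\le T_0$, let $a_i:=\Ebb\psi(\rho Y_i)$. Since $Y_i$ is centered, $a_i\le\rho\Ebb|Y_i|=2\rho\Ebb Y_i^-\le2$. Let $n$ be the first index with $\sum_{i\le n}a_i\ge24x$, or $n:=T_0$ if there is none. In either case $\sum_{i\le n}a_i\le24x+2$.

\emph{Times after $n$.} For $i\le T_j$, Lemma~\ref{lem:grid} gives
\begin{equation}\label{eq:sqrt}
\Ebb\sqrt{1+\lambda_jY_i}=1-\tfrac12\Ebb\big(\sqrt{1+\lambda_jY_i}-1\big)^2\le1-a_i/12 .
\end{equation}
If $T_j>n$, it follows that $\Ebb\sqrt{W_n(\lambda_j)}\le e^{-2x}$. Apply Ville's inequality to the supermartingales $\sqrt{W_t(\lambda_j)}$ from time $n$ on. It shows that \eqref{eq:gridevent} occurs with $t>n$ with probability at most $(m+1)e^{-2x}\le Ce^{-x}$.

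\emph{Times up to $n$.} Put $n_j:=\min(n,T_j)$ and $U_j:=\max_{0\le t\le n_j}\sqrt{W_t(\lambda_j)}$. For $j\ge1$, put
\[
D_{t,j}:=\sqrt{W_t(\lambda_j)}-\sqrt{W_t(\lambda_{j-1})},\qquad G_j:=\max_{0\le t\le n_j}|D_{t,j}|,\qquad h_j^2:=\Ebb D_{n_j,j}^2 .
\]
As $n_j\le n_{j-1}$, we have $U_j\le U_{j-1}+G_j$. By Cauchy--Schwarz, $\sqrt{W_t(\lambda_j)W_t(\lambda_{j-1})}$ is a supermartingale. Hence $D_{t,j}^2$ is a submartingale, and Doob's inequality gives $\Pbb(G_j\ge y)\le h_j^2/y^2$. Also $\Pbb(U_j\ge r/2)\le4/r^2$. Therefore
\[
\Ebb[G_j;\,U_j\ge r/2]\le\int_0^\infty\min(4/r^2,\,h_j^2/y^2)\,dy=4h_j/r .
\]
Let $F(u):=\min\{1,(2u/r-1)_+\}$. Then
\begin{align*}
\mathbf 1\{\max_jU_j\ge r\}&\le F(U_0)+\sum_{j=1}^m\big(F(U_j)-F(U_{j-1})\big)_+\\
&\le\mathbf 1\{U_0\ge r/2\}+\frac2r\sum_{j=1}^mG_j\mathbf 1\{U_j\ge r/2\},
\end{align*}
and taking expectations gives
\begin{equation}\label{eq:tube}
\Pbb\big(\max_jU_j\ge r\big)\le4e^{1-x}\Big(1+2\sum_{j=1}^mh_j\Big).
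\end{equation}
Put $h_{ij}^2:=\Ebb(\sqrt{1+\lambda_jY_i}-\sqrt{1+\lambda_{j-1}Y_i})^2$ for $i\le n_j$. By independence,
\[
h_j^2=2\Big(1-\prod_{i\le n_j}(1-h_{ij}^2/2)\Big)\le\sum_{i\le n_j}h_{ij}^2 .
\]
Sum over $j$ for each fixed $i$, using Lemma~\ref{lem:grid} with $u=\rho Y_i$. This yields
\[
\Big(\sum_{j=1}^mh_j\Big)^2\le m\sum_{j=1}^mh_j^2\le4(1+\log m)\sum_{i\le n}a_i\le Cx\log x .
\]
Substituting into \eqref{eq:tube} proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Rescale so that $b_1=1$. Put $t_k:=\min\{t:b_t\ge2^k\}$ and $t_k':=\min\{t:tb_t\ge2^{k-2}\}$, with $\min\emptyset:=\infty$ and $g_\infty:=\infty$. Suppose that $L_t\ge g_t$, and choose $k\ge0$ with $2^{-k-1}<\hl_t\le2^{-k}$. Lemma~\ref{lem:path}, applied to the $Y_i/b_t$, gives $\hl_t\ge1/(4tb_t)$, so $t\ge t_k'$. If $b_t\le2^k$, then $E^\circ(2^{-k-1},g_{t_k'})$ occurs. Otherwise $2^k<b_t<2^{k+1}$, and $E(2^{-k-1},g_{t_k})$ occurs. Hence
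\begin{equation}\label{eq:twosums}
\Pbb(\exists t:L_t\ge g_t)\le C\sum_{k\ge0}\phi_0(g_{t_k'})+C\sum_{k\ge0}\phi_\cC(g_{t_k}).
\end{equation}
If every $b_t$ is a power of two, the second case is impossible and the second sum can be dropped.

Let $f_t\ge0$ be nonincreasing with $f_\infty:=0$, let $\alpha_t$ be nondecreasing with $\alpha_1=1$, and put $t(y):=\min\{t:\alpha_t\ge2^y\}$. Then
\begin{equation}\label{eq:condense}
\sum_{k\ge0}f_{t(k)}\le f_1+\int_0^\infty f_{t(y)}\,dy\le f_1+\frac1{\log2}\sum_{t\ge1}f_t\log\frac{\alpha_{t+1}}{\alpha_t}.
\end{equation}
Apply this to the two sums in \eqref{eq:twosums}, with $\alpha_t=tb_t$ and $\alpha_t=b_t$ respectively, and use $\phi_0\le\phi_\cC$.
\end{proof}

\section{A Matching Lower Bound for Independent Data}\label{sec:ind}
In this section and the next, $\mu=0$ and the envelope satisfies
\begin{equation}\label{eq:smooth}
B_t\to\infty,\qquad B_{t+1}/B_t=1+O(1/t).
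\end{equation}
In particular, $B_t$ grows at most polynomially. The constants $c,C>0$ may now depend on the envelope. Put
\[
I(u):=\tfrac12\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big],\qquad\gamma:=\int_0^1\frac{I(u)}u\,du .
\]
The function $I$ is increasing on $[0,1]$, with $0\le I(u)\le u$. Let $\kappa(s):=\gamma^{-1}(\log s+(\log s)^{2/3})$ for $s\ge1$, and $\kappa(s):=0$ for $s<1$. With $s_t:=\log B_t$, our example is the independent sequence with
\begin{equation}\label{eq:example}
\begin{gathered}
\Pbb(X_t=B_t)=\Pbb(X_t=-B_t)=\frac{p_t}2,\qquad\Pbb(X_t=0)=1-p_t,\\
p_t:=\min\Big\{1,\int_{s_t}^{s_{t+1}}\kappa(s)\,ds\Big\}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:ind}
Assume \eqref{eq:smooth}. For the sequence \eqref{eq:example} and every boundary $g$,
\[
\boxed{\ \sum_t\phi_\cI(g_t)\log\frac{B_{t+1}}{B_t}=\infty\quad\Longrightarrow\quad\Pbb(L_t\ge g_t\io)=1.\ }
\]
\end{theorem}

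The intensity $\kappa$ is tuned so that, under the measure tilted by $W_t(\lambda)$, the process $S_t(\lambda)$ reaches the level $\log\log(1/\lambda)$ just before $\lambda$ stops being admissible. At that moment nearby values of $\lambda$ are unusually well separated. We need two routine lemmas. The first reduces a general boundary to one of critical size.

\begin{lemma}\label{lem:reduce}
Assume \eqref{eq:smooth}, let $\cC\in\{\cI,\cM\}$, and suppose that $\sum_t\phi_\cC(g_t)\log(B_{t+1}/B_t)=\infty$. Then there are a set $\cK$ of positive integers and a nondecreasing sequence $(x_k)_{k\in\cK}$ such that
\[
\log k\le x_k\le\log k+3\log\log k,\qquad\sum_{k\in\cK}\phi_\cC(x_k)=\infty,
\]
and $x_k\ge g_t+1$ whenever $B_t\le e^{k+1}$.
\end{lemma}

To prove that $L_t\ge g_t$ infinitely often, it is thus enough to show that
\begin{equation}\label{eq:goal}
\text{for infinitely many $k\in\cK$, some $t$ has $B_t\le e^{k+1}$ and $L_t\ge x_k-1$.}
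\end{equation}

\begin{lemma}\label{lem:riemann}
Put $u_t:=e^{-a}B_t$. As $a\to\infty$, uniformly over $z\in(0,1]$ and nondecreasing functions $f$ on $[0,z]$ with $0\le f(u)\le u$,
\[
\sum_{t:\ u_t\le z}p_tf(u_t)=\kappa(\lfloor a\rfloor)\int_0^z\frac{f(u)}u\,du+O(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
Take $\cK$ and $x_k$ from Lemma~\ref{lem:reduce}. We may assume that all $k\in\cK$ are large. For $k\in\cK$, write
\[
\ell:=\log k,\qquad\delta:=\ell^{-1/4},\qquad m_k:=\lceil\sqrt{\ell\log\ell}\,\rceil .
\]
Let $a$ range over the points $k+j/m_k$ with $k\in\cK$ and $0\le j<m_k$. For such an $a$, put $x:=x_k$, $u_t:=e^{-a}B_t$, $W_t^a:=W_t(e^{-a})$ and $S_t^a:=\log W_t^a$. Let $n_a$ be the last $t$ with $u_t\le e^{-\delta}$, and let $N_a$ be the last $t$ with $u_t\le1$. Define
\[
A_a:=\{S_t^a\ge x\text{ for some }n_a\le t\le N_a\},
\]
and let $\tau$ be the first such $t$, with $\tau:=N_a$ off $A_a$.

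\emph{One event.} Let $Q_a$ have density $W_{N_a}^a$ on $\cF_{N_a}$. Under $Q_a$ the increments of $S^a$ are independent. The $t$-th has mean $p_tI(u_t)$ and second moment
\[
\frac{p_t}2\big[(1+u_t)\log^2(1+u_t)+(1-u_t)\log^2(1-u_t)\big]\le Cp_tu_t .
\]
By Lemma~\ref{lem:riemann}, both $S_{n_a}^a$ and $S_{N_a}^a$ have variance $O(\ell)$ under $Q_a$, and
\[
\Ebb_{Q_a}S_{N_a}^a=\ell+\ell^{2/3}+O(1),\qquad\Ebb_{Q_a}S_{n_a}^a\le\ell+\ell^{2/3}-c\ell^{3/4}+O(1).
\]
Since $x=\ell+O(\log\ell)$, Chebyshev's inequality gives $Q_a(S_{n_a}^a<x\le S_{N_a}^a)\to1$. So the event $A_a\cap\{S_{n_a}^a<x\}$, which belongs to $\cF_\tau$, has $Q_a$-probability at least $1/2$. On this event $W_\tau^a\le2e^x$, because one step at most doubles $W^a$. Together with Ville's inequality, this gives
\begin{equation}\label{eq:one}
\tfrac14e^{-x}\le\Pbb(A_a)\le e^{-x}.
\end{equation}
In particular, $\sum_a\Pbb(A_a)\ge c\sum_{k\in\cK}\phi_\cI(x_k)=\infty$.

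\emph{Nearby pairs.} Let $a'=a+d>a$ be another grid point, with level $x'\ge x$. Note that $n_{a'}\ge n_a$. Conditionally on $\cF_{n_a}$, Ville's inequality bounds the probability of $A_a\cap A_{a'}$ by $e^{-x}\min(W_{n_a}^a,W_{n_a}^{a'})$. Hence
\begin{align*}
\Pbb(A_a\cap A_{a'})&\le e^{-x}\,\Ebb\sqrt{W_{n_a}^aW_{n_a}^{a'}}\\
&\le e^{-x}\exp\Big(-\frac14\sum_{t\le n_a}p_t\big(\sqrt{1-u_te^{-d}}-\sqrt{1-u_t}\big)^2\Big),
\end{align*}
where in each one-step Hellinger distance we kept only the outcome $X_t=B_t$. The square is increasing in $d$. For $d\le\delta$ and $u\le e^{-\delta}$ we have $1-ue^{-d}\le2(1-u)$, and so
\[
\big(\sqrt{1-ue^{-d}}-\sqrt{1-u}\big)^2\ge\frac{u^2(1-e^{-d})^2}{4(1-ue^{-d})}\ge\frac{d^2u^2}{32(1-u)} .
\]
Lemma~\ref{lem:riemann}, with $z=e^{-\delta}$ and $f(u)=(1-z)u^2/(1-u)$, gives
\[
\sum_{t\le n_a}\frac{p_tu_t^2}{1-u_t}=\kappa(k)\int_0^{e^{-\delta}}\frac{u\,du}{1-u}+O(1/\delta)\ge c\,\ell\log\ell .
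\]
Thus $\Pbb(A_a\cap A_{a'})\le e^{-x}\exp(-cm_k^2\min(d,\delta)^2)$. The grid points in $[a,a+\log\ell]$ are at least $c/m_k$ apart, and $m_k^2\delta^2\ge\sqrt\ell$. Using \eqref{eq:one}, we get
\begin{equation}\label{eq:near}
\sum_{a<a'\le a+\log\ell}\Pbb(A_a\cap A_{a'})\le e^{-x}\Big(\sum_{j\ge1}e^{-cj^2}+Cm_k(\log\ell)e^{-c\sqrt\ell}\Big)\le C\,\Pbb(A_a).
\end{equation}

\emph{Distant pairs.} Let $d>\log\ell$, so that $n_{a'}\ge N_a$. We have $\Pbb(A_{a'}\mid\cF_\tau)\le e^{-x'}W_\tau^{a'}$ and $\mathbf 1_{A_a}\le e^{-x}W_\tau^a$. The product $W_t^aW_t^{a'}$ is a submartingale, since its $t$-th factor has mean $1+p_tu_t^2e^{-d}$. By optional stopping, Lemma~\ref{lem:riemann} and \eqref{eq:one},
\begin{equation}\label{eq:far}
\Pbb(A_a\cap A_{a'})\le e^{-x-x'}\,\Ebb[W_{N_a}^aW_{N_a}^{a'}]\le e^{-x-x'}\exp(C\ell e^{-d})\le C\,\Pbb(A_a)\Pbb(A_{a'}).
\end{equation}

\emph{Infinitely many crossings.} The lemma of \citet{KS64} states that if $\sum_j\Pbb(H_j)=\infty$, then
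\[
\Pbb(H_j\io)\ge\limsup_{n\to\infty}\frac{\big(\sum_{j\le n}\Pbb(H_j)\big)^2}{\sum_{i,j\le n}\Pbb(H_i\cap H_j)} .
\]
By \eqref{eq:near} and \eqref{eq:far}, infinitely many $A_a$ occur with positive probability. So the variable
\[
\xi:=\limsup_{a\to\infty}\Big(\max_{n_a\le t\le N_a}S_t^a-x_{\lfloor a\rfloor}\Big)
\]
is nonnegative with positive probability. Any fixed observation contributes $o(1)$ to $S_t^a$ as $a\to\infty$, so $\xi$ is tail measurable. By Kolmogorov's zero--one law, $\xi\ge0$ almost surely. For $t\le N_a$ we have $L_t\ge S_t^a$ and $B_t\le e^{\lfloor a\rfloor+1}$, so \eqref{eq:goal} holds almost surely.
\end{proof}

\section{A Matching Lower Bound for Martingale Data}\label{sec:mart}
Part (b) of Proposition~\ref{prop:block} is a plain union bound over about $x$ values of $\lambda$. We now show that adaptive data can make a constant fraction of each of these crossing events disjoint from the others.

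\begin{theorem}\label{thm:mart}
Assume \eqref{eq:smooth}. There is a sequence in $\cM$ with $\mu=0$ such that, for every boundary $g$,
\[
\boxed{\ \sum_t\phi_\cM(g_t)\log\frac{B_{t+1}}{B_t}=\infty\quad\Longrightarrow\quad\Pbb(L_t\ge g_t\io)=1.\ }
\]
\end{theorem}

The idea is as follows. Suppose that $Y=\pm v$ with equal probabilities, and tilt by $\lambda=1/\theta$ with $\theta\ge v$. The minus sign then has probability $(\theta-v)/(2\theta)$. If we know that $\theta\in[v,v+z]\subseteq[1,2]$, minus signs are rare, and about $1/z$ tosses shrink this interval by a constant factor. With $v$ far below $\theta$, the same gain would take about $1/z^2$ tosses. The search only ever increases $v$, so the data can wait for the envelope to reach each new value.

\paragraph{One round.}
Let $k$ be large, and put $\ell:=\log k$ and $z_r:=(3/4)^r$. For an integer $R$ and $0\le r<R$, let
\[
n_r:=\big\lceil2^{14}\min(r+1,R-r)^2/z_r\big\rceil .
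\]
Then $\sum_{r<R}n_r\le C_0/z_R$, where $C_0:=2^{15}\sum_{j\ge1}j^2(3/4)^j$. Choose the largest $R$ with $C_0/z_R\le\ell$, so that
\begin{equation}\label{eq:budget}
\sum_{r<R}n_r\le\ell,\qquad z_R\le2C_0/\ell .
\end{equation}

Round $k$ uses $N:=\lceil100\ell\rceil$ independent fair signs $\eps_1,\dots,\eps_N$. It assigns them predictable stakes $w_1,\dots,w_N$ as follows. Start with $v_0:=1$. For $r=0,\dots,R-1$, stage $r$ consists of the next $n_r$ signs, each with stake $v_r$. If the fraction of minus signs in this stage exceeds $5z_r/32$, put $v_{r+1}:=v_r+z_r/4$. Otherwise put $v_{r+1}:=v_r$. All signs after these stages have stake $v_R$.

The intervals $J_r:=[v_r,v_r+z_r]$ are nested, and the stakes are nondecreasing and lie in $[1,2]$. Only the first $\nu$ signs will be played, where
\[
\nu:=N\wedge\min\Big\{n:\sum_{i\le n}(\eps_i-\tfrac14)\le-6\Big\}.
\]
The stopped sum is at least $-29/4$ and has mean $-\Ebb\nu/4$. Hence $\Ebb\nu\le29$.

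\begin{lemma}\label{lem:round}
Let $k$ be large and $\ell\le y\le2\ell$. With probability at least $c\,\ell e^{-y}$, there are $n\le\nu$ and $\theta\in[w_n,2]$ such that $\sum_{i\le n}\log(1+w_i\eps_i/\theta)\ge y$.
\end{lemma}

\begin{proof}
Fix $\theta\in[1,2]$, and let $Q_\theta$ be the law of the signs with density process
\[
D_n:=\prod_{i\le n}\big(1+\min(1,w_i/\theta)\,\eps_i\big).
\]
Under $Q_\theta$, the conditional mean of $\eps_i$ is $\min(1,w_i/\theta)\ge1/2$.

We first show that the search finds $\theta$. Condition on a history before stage $r$ for which $\theta\in J_r$. The signs of that stage are then i.i.d., with minus probability $p=(\theta-v_r)/(2\theta)\le z_r/2$. There are two ways to have $\theta\notin J_{r+1}$. One requires $\theta<v_r+z_r/4$, hence $p<4z_r/32$, and a fraction above $5z_r/32$. The other requires $\theta>v_r+3z_r/4$, hence $p>6z_r/32$, and a fraction of at most $5z_r/32$. By Chebyshev's inequality, the conditional probability of losing $\theta$ is at most $512/(n_rz_r)$. Therefore
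\[
Q_\theta(\theta\notin J_R)\le\frac1{32}\sum_{r<R}\min(r+1,R-r)^{-2}\le\frac{\pi^2}{96}<\frac18 .
\]

Next, let $H$ be the event that $\sum_{i\le n}(\eps_i-\frac14)>-6$ for all $n\le N$. By Hoeffding's lemma, $\exp(-\frac12\sum_{i\le n}(\eps_i-\frac14))$ is a $Q_\theta$-supermartingale, so $Q_\theta(H^c)\le e^{-3}$. For fair signs, Chernoff's bound gives $\Pbb(H)\le e^{3/2-N/32}$. Hence
\[
Q_\theta(H,\ D_N<e^y)\le e^y\,\Pbb(H)\le e^{3/2-\ell}.
\]
Let $\tau$ be the first $n$ with $D_n\ge e^y$, and put $A_\theta:=\{\theta\in J_R,\ \tau\le\nu\}$. The three estimates give $Q_\theta(A_\theta)\ge1/2$.

Since $D_n\le2^n$ and $y\ge\ell$, we have $\tau>\ell$. By \eqref{eq:budget}, $J_R$ is known by then, so $A_\theta$ is determined by the signs up to time $\tau$. On $A_\theta$ we have $D_\tau\le2e^y$. It follows that $\Pbb(A_\theta)\ge e^{-y}/4$.

On $A_\theta$ every stake is at most $\theta$, so the event in the lemma occurs with $n=\tau$. Finally, let $\theta$ run over the points $1,\,1+2z_R,\,1+4z_R,\dots$ of $[1,2]$. There are at least $1/(2z_R)\ge c\ell$ of them. The interval $J_R$ contains at most one, so the events $A_\theta$ are disjoint and their probabilities add.
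\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mart}]
Play independent rounds $k=k_0,k_0+1,\dots$ in order, with $k_0$ large, and write $\nu_k$ for their lengths. Place sign $i$ of round $k$ at the first time $t$ that is later than the preceding sign and has $B_t\ge e^kw_i$. At that time set $X_t:=-e^kw_i\eps_i$. Set $X_t:=0$ at all other times. The times and stakes are predictable, so this sequence belongs to $\cM$ with $\mu=0$.

We claim that the time $t$ of sign $i$ in round $k$ satisfies
\begin{equation}\label{eq:timing}
B_t\le(1+\ell^{-2})\,e^kw_i<e^{k+1}.
\end{equation}
Let $\sigma$ be the first time with $B_\sigma\ge e^kw_i$. Polynomial growth gives $\sigma\ge e^{ck}$. By induction on $k$, the preceding round ended before the envelope reached $e^k$. Since the stakes are nondecreasing, it follows that $t\le\sigma+N$. So \eqref{eq:smooth} gives $\log(B_t/B_{\sigma-1})\le CNe^{-ck}$, which proves \eqref{eq:timing}.

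For $\lambda\le e^{-k}$, an observation from round $j<k$ has $|\lambda Y_t|\le2e^{j-k}<3/4$. As $\log(1-v)\ge-4v$ on $[0,3/4]$, the earlier rounds contribute at least $-\Gamma_k$ to $S_t(\lambda)$, where
\[
\Gamma_k:=8\sum_{j<k}e^{j-k}\nu_j,\qquad\Ebb\Gamma_k\le136 .
\]

Take $\cK$ and $x_k$ from Lemma~\ref{lem:reduce}, and fix $K>0$. For large $k\in\cK$, let $H_k$ be the event that $\Gamma_k\le K$ and that round $k$ satisfies the conclusion of Lemma~\ref{lem:round} with $y=x_k+K$. On $H_k$, let $t$ be the time of sign $n$ and put $\lambda:=e^{-k}/\theta$. Then $S_t(\lambda)\ge x_k$. By \eqref{eq:timing}, $\lambda/(1+\ell^{-2})\le1/B_t$. So \eqref{eq:concave} gives
\[
L_t\ge x_k/(1+\ell^{-2})\ge x_k-1 .
\]
Thus \eqref{eq:goal} holds whenever infinitely many $H_k$ occur.

Put $q_k:=\phi_\cM(x_k)$. Given the earlier rounds, $H_k$ has probability at least $ce^{-K}q_k\mathbf 1\{\Gamma_k\le K\}$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $H_k$ occur almost surely on the event $\{\sum_{k\in\cK}q_k\mathbf 1\{\Gamma_k\le K\}=\infty\}$. Off that event, the ratio
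\[
\sum_{k\in\cK,\,k\le n}q_k\mathbf 1\{\Gamma_k>K\}\Big/\sum_{k\in\cK,\,k\le n}q_k
\]
tends to one. Its expectation is at most $136/K$, so Fatou's lemma shows that \eqref{eq:goal} has probability at least $1-136/K$. Now let $K\to\infty$.
\end{proof}

\section{Beyond the Worst Case: When the Classical Test Survives}\label{sec:classical}
Under exactly the assumptions of \citet{RR26}, their quadratic approximation holds with a vanishing \emph{additive} error. This sharpens their law to an integral test.

\begin{proposition}\label{prop:iid}
Let $X_1,X_2,\dots$ be i.i.d.\ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Suppose that $B_t=o(\sqrt{t/\log\log t})$ and that, almost surely, $\max_{i\le t}|X_i|\le B_t$ for all large $t$. Then, with $\widehat\mu_t$ the sample mean,
\[
L_t=\frac{t(\mu-\widehat\mu_t)_+^2}{2\sigma^2}+o(1)\qquad\text{almost surely.}
\]
For every boundary $g$, the probability $\Pbb(L_t\ge g_t\io)$ is $0$ or $1$ according as $\sum_t\phi_0(g_t)/t$ converges or diverges.
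\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the series converges. Then $g_t\to\infty$. Also,
\[
\log(b_{t+1}/b_t)\le\max(1,B_1/b_1)\log(B_{t+1}/B_t).
\]
Apply Theorem~\ref{thm:upper} to the boundary $\max(g_t,g_n)$. By dominated convergence, $\Pbb(\exists t\ge n:L_t\ge g_t)\to0$ as $n\to\infty$.

If the first sum diverges, apply Proposition~\ref{prop:iid} to i.i.d.\ variables uniform on $\{-B_1,B_1\}$. If the second diverges, then $B_t\to\infty$, and Theorem~\ref{thm:ind} or~\ref{thm:mart} applies.
\end{proof}

For the envelopes of Theorem~\ref{thm:main}, the conditional variances in our examples are not bounded away from zero. The next proposition shows that this is unavoidable for those envelopes, but not at the scale $\sqrt{t/\log\log t}$ itself.

\begin{proposition}\label{prop:variance}
Suppose that $B_t=o(\sqrt{t/\log\log t})$, and let $g$ be a boundary with $\sum_t\phi_0(g_t)/t<\infty$. If a sequence in $\cM$ has $\Ebb[Y_t^2\mid\cF_{t-1}]\ge\sigma^2$ for all $t\ge t_0$, with $\sigma>0$ and $t_0$ deterministic, then $\Pbb(L_t\ge g_t\io)=0$. This statement becomes false if $o$ is replaced by $O$, even for independent symmetric data whose variances converge.
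\end{proposition}

\section{Conclusion}
For smooth envelopes of order $o(\sqrt{t/\log\log t})$, we have found the exact upper classes of the empirical $\KLinf$ for i.i.d.\ data, and the exact worst-case upper classes for independent and martingale data. The leading term $\log\log t$ is common to all three. Under polynomial growth the three tests differ, so a sharp i.i.d.\ calibration does not transfer even to independent data. The effect comes from the envelope moving in small steps: by Theorem~\ref{thm:upper}, rounding $b_t/b_1$ up to a power of two restores the classical prefactor for all martingale data. We have not optimized the absolute constant in that theorem, and we do not know the corresponding tests for several moment constraints.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
If $\hl=1$, the first claim is trivial and the second is \eqref{eq:concave}. Otherwise $S'(\hl)=0$. Put $Z_i:=\hl y_i/(1+\hl y_i)<1$, so that $\sum_iZ_i=0$ and $e^{-L}=\prod_i(1-Z_i)$. For the first claim we may assume that $\hl\le1/2$. Then $Z_i\ge-2\hl$, and
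\[
e^{-1}\ge e^{-L}\ge1-\sum_iZ_i^+=1-\sum_iZ_i^-\ge1-2t\hl ,
\]
which gives $\hl\ge1/(4t)$.

For the second claim, put $v:=1-\lambda/\hl$ and
\[
h(z):=-\log(1-z)-z=z^2\int_0^1\frac{r\,dr}{1-rz}.
\]
Since $1+\lambda y_i=(1+\hl y_i)(1-vZ_i)$, we have $L=\sum_ih(Z_i)$ and $L-S(\lambda)=\sum_ih(vZ_i)$. The ratio $(1-rZ_i)/(1-rvZ_i)$ is monotone in $r\in[0,1]$. Its endpoint values are $1$ and $1/(1+\lambda y_i)$, and both are at most $1/(1-\lambda)$. Hence $h(vZ_i)\le v^2h(Z_i)/(1-\lambda)$. Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
The first inequality follows from $(\sqrt{1+u}-1)^2=u^2/(\sqrt{1+u}+1)^2$ and $(\sqrt{1+u}+1)^2\le6\max(1,u)$.

Each term of the sum is at most $u^2/(m^2q_{j-1})$. If $u\ge0$, then $q_{j-1}\ge1+u$, and the sum is at most $\psi(u)/m$. If $-1/4\le u<0$, then $q_{j-1}\ge1/2$, and the sum is at most $2\psi(u)/m$. If $u<-1/4$, let $J\le m$ be the last index with $q_J\ge0$. Then $q_{j-1}\ge(J-j+1)|u|/m$, so the sum is at most $|u|(1+\log m)/m$. In this case $|u|\le4\psi(u)$.
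\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Write $\phi=\phi_\cC$, and let $\sigma_k$ be the first $t$ with $B_t>e^k$. By \eqref{eq:smooth}, the times in $[\sigma_k,\sigma_{k+1})$ contribute at most $C\phi(g_{\sigma_k})$ to the divergent series. Put $y_k:=g_{\sigma_{k+1}}+1$. As $\phi(x+1)\ge\phi(x)/e$, we have $\sum_k\phi(y_k)=\infty$.

Let $x_k:=\max(y_k,\log k)$. If $x_k=y_k$ for all large $k$, then $\sum_k\phi(x_k)=\infty$. Otherwise $x_k=\log k$ for infinitely many $k$. For each of these, $\sum_{k/2<i\le k}\phi(x_i)\ge\frac k2\phi(\log k)\ge\frac12$, so the series again diverges. Since $\sum_k\phi(\log k+3\log\log k)$ converges, we may take $\cK:=\{k\ge3:x_k\le\log k+3\log\log k\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:riemann}]
Put $F(s):=f(e^{s-a})$ for $s\le a+\log z$, and $F(s):=0$ otherwise. Then $0\le F(s)\le e^{s-a}\mathbf 1\{s\le a\}$, and $F$ has total variation at most $2$. We must compare $\sum_tp_tF(s_t)$ with $\kappa(\lfloor a\rfloor)\int F$.

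Let $t_0$ be the first $t$ with $s_t>a/2$, so that $s_{t_0}\le a/2+C$. The terms with $t<t_0$ and the range $s<s_{t_0}$ contribute $O(e^{-a/2}a\log a)$ to the two quantities. By \eqref{eq:smooth}, $\int_{s_t}^{s_{t+1}}\kappa\to0$. So for large $a$ we have $p_t=\int_{s_t}^{s_{t+1}}\kappa\le1$ for all $t\ge t_0$. Therefore
\[
\Big|\sum_{t\ge t_0}p_tF(s_t)-\int_{s_{t_0}}^\infty\kappa F\Big|\le\sum_{t\ge t_0}p_t\sup_{s\in[s_t,s_{t+1}]}|F(s)-F(s_t)|\le2 .
\]
Finally, $|\kappa(s)-\kappa(\lfloor a\rfloor)|\le C(1+a-s)$ on $[a/2,a]$. Replacing $\kappa(s)$ by $\kappa(\lfloor a\rfloor)$ thus changes the integral by $O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
Put $c_t:=\sqrt{t/\log\log t}$ for $t\ge16$. By assumption, $\max_{i\le t}|Y_i|=o(c_t)$ almost surely. The second Borel--Cantelli lemma then gives $\sum_t\Pbb(|Y_1|>c_t)<\infty$. Equivalently, $N:=\min\{t\ge16:c_t\ge|Y_1|\}$ is integrable. Hence $\Ebb[Y_1^2\log\log(16+|Y_1|)]<\infty$, and so
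\begin{equation}\label{eq:feller}
\Ebb[Y_1^2;\,|Y_1|>y]=o(1/\log\log y).
\end{equation}
Let $\bar Y_t:=Y_t\mathbf 1\{|Y_t|\le c_t\}$. For $q\in\{3,4\}$ we have $\sum_{t\ge n}c_t^{-q}\le Cnc_n^{-q}$. Therefore
\[
\sum_t\frac{\Ebb|\bar Y_t|^q}{c_t^q}=\Ebb\Big[|Y_1|^q\sum_{t\ge N}c_t^{-q}\Big]\le C\,\Ebb N<\infty .
\]
It follows that $\sum_t|\bar Y_t|^3/c_t^3$ and $\sum_t(\bar Y_t^2-\Ebb\bar Y_t^2)/c_t^2$ converge almost surely. Also $\bar Y_t=Y_t$ eventually. By Kronecker's lemma and \eqref{eq:feller}, almost surely
\[
\sum_{i\le t}|Y_i|^3=o(c_t^3),\qquad\sum_{i\le t}Y_i^2=t\sigma^2+o(c_t^2).
\]
Put $\lambda_t^*:=5/(\sigma c_t)$, which is eventually below $1/b_t$. Taylor's theorem now gives
\[
S_t(\lambda)=\lambda t(\mu-\widehat\mu_t)-\tfrac12\lambda^2t\sigma^2+o(1)\qquad\text{uniformly for }0\le\lambda\le\lambda_t^* .
\]
By the Hartman--Wintner law, $|\mu-\widehat\mu_t|\le2\sigma/c_t$ eventually. Then the quadratic attains its maximum over $\lambda\ge0$ inside $[0,\lambda_t^*]$, and eventually $S_t(\lambda_t^*)<0$. By concavity, $S_t$ also attains its maximum there. This proves the expansion.

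The theorem of \citet{Feller46} applies to centered i.i.d.\ variables satisfying \eqref{eq:feller}, even with $O$ in place of $o$. It states that for positive nondecreasing $\varphi_t$, the probability that $\sum_{i\le t}Y_i>\sigma\sqrt t\,\varphi_t$ infinitely often is $0$ or $1$ according as $\sum_t\varphi_te^{-\varphi_t^2/2}/t$ converges or diverges. Apply it with $\varphi_t=\sqrt{2(g_t\pm1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
The convergence half of Theorem~\ref{thm:main} used no regularity of the envelope, so it covers bounded $B_t$. Suppose then that $B_t\to\infty$, and use the notation from the proof of Theorem~\ref{thm:upper}. Since $\hl_t\le1/b_t\to0$, it suffices to show that crossings occur for only finitely many dyadic indices $k$.

Crossings with $b_t\le2^k$ have probability at most $C\phi_0(g_{t_k'})$. Since $tb_t\le Ct^2$, these bounds are summable by \eqref{eq:condense} with $\alpha_t=t^2$.

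For crossings with $2^k<b_t<2^{k+1}$, let $n$ be the first time in this range and put $\rho:=2^{-k-1}$. By \eqref{eq:concave}, such a crossing forces $W_t(\rho)\ge1$ at some $t\ge n$ with $\rho b_t\le1$. For $t_0\le i\le n$ we have $|\rho Y_i|\le C$. So the computation in \eqref{eq:sqrt}, done conditionally, gives $\Ebb[\sqrt{1+\rho Y_i}\mid\cF_{i-1}]\le1-c\rho^2$. Also $\rho\ge1/(2b_n)$ and $n\ge2^k$ for large $k$. By Ville's inequality, the crossing probability is then at most
\[
\Ebb\sqrt{W_n(\rho)}\le\exp(-cn/b_n^2)\le(\log n)^{-2}\le Ck^{-2}.
\]
The Borel--Cantelli lemma proves the first statement.

For the second, take $B_t=\sqrt{t/\log\log t}$ for large $t$. This envelope satisfies \eqref{eq:smooth}, with $\log(B_{t+1}/B_t)\sim1/(2t)$. The sequence \eqref{eq:example} has $\mathrm{Var}(X_t)=p_tB_t^2\to1/(2\gamma)$. For $g_t=\log_{(2)}t+\frac32\log_{(3)}t+\frac32\log_{(4)}t$, the series $\sum_t\phi_0(g_t)/t$ converges while $\sum_t\phi_\cI(g_t)/t$ diverges. By Theorem~\ref{thm:ind}, this boundary is crossed infinitely often almost surely.
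\end{proof}

\section{Applications of Theorem~\ref{thm:main}}\label{app:apps}
All formulas for $B_t$ and $g_t$ below are meant for large $t$.

\paragraph{Polynomial envelopes.}
Let $B_t=t^\beta(\log t)^\eta$ with $0<\beta<1/2$. This includes the envelopes that \citet{RR26} use under a finite $p$-th moment with $p>2$. Here $\log(B_{t+1}/B_t)\sim\beta/t$, so the test is $\sum_t\phi_\cC(g_t)/t$. Take $g_t=\log_{(2)}t+u\log_{(3)}t+v\log_{(4)}t$ and a prefactor $x^p(\log x)^q$. The summand then has order
\[
\frac1{t\,\log t\,(\log_{(2)}t)^{u-p}\,(\log_{(3)}t)^{v-q}} .
\]
It is summable exactly when $u>1+p$, or when $u=1+p$ and $v>1+q$. This gives the table in the introduction.

\paragraph{Optimality of Theorem~\ref{thm:upper}.}
In that theorem, $\phi_\cC$ cannot be replaced by any $\widetilde\phi$ with $\widetilde\phi(x)=o(\phi_\cC(x))$. To see this, take $B_t=t^{1/3}$ and choose $x_j\uparrow\infty$ with $\widetilde\phi(x_j)+\phi_0(x_j)\le2^{-j}\phi_\cC(x_j)$. Let $g_t=x_j$ on consecutive periods, each contributing between $1$ and $2$ to $\sum_t\phi_\cC(g_t)/t$. Theorem~\ref{thm:ind} or~\ref{thm:mart} gives a sequence that crosses $g$ infinitely often. But the modified inequality, applied to $\max(g_t,g_n)$ as $n\to\infty$, would give this event probability zero.

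\paragraph{Logarithmic envelopes.}
Let $B_t=A+A'(\log t)^\beta$ with $A',\beta>0$, as for sub-Gaussian and sub-exponential tails. If $\sum_t\phi_0(g_t)/t<\infty$, monotonicity gives $\phi_0(g_t)\le C/\log t$. Hence $\phi_\cM(g_t)\le C\phi_0(g_t)^{1/2}\le C(\log t)^{-1/2}$. Since $\log(B_{t+1}/B_t)=O(1/(t\log t))$, the second series in Theorem~\ref{thm:main} converges too. So the classical test is exact for both $\cI$ and $\cM$.

\paragraph{The transition.}
Let $\log B_t=\log t/(\log\log t)^\eta$ with $\eta>0$. Then $\log(B_{t+1}/B_t)\sim t^{-1}(\log\log t)^{-\eta}$. Applying Theorems~\ref{thm:main} and~\ref{thm:mart} and Proposition~\ref{prop:iid} to $g_t=\log_{(2)}t+u\log_{(3)}t$ shows that every sequence in $\cM$ satisfies
\[
\limsup_{t\to\infty}\frac{L_t-\log\log t}{\log\log\log t}\le\max\Big(\frac32,\,2-\eta\Big)\qquad\text{almost surely,}
\]
and that some sequence attains equality. Thus every coefficient between $3/2$ and $2$ is the sharp one for some envelope.

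\end{document}
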